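# The Dwell-Time Cost of a Hidden Switching Signal in Sampled-Data Control of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the average dwell-time needed to stabilize a switched nonlinear plant can increase when the controller is not told the switching signal. Controllers are deterministic, know the model and the class of signals, and may sample as fast as they need. For state feedback and $m\ge2$ locally Lipschitz modes, the threshold for input-to-state stabilization increases by a factor of at most $m-1$. For every $m$, this factor is attained by a $C^\infty$ plant without disturbances and by an analytic plant with disturbances. For analytic plants without disturbances there is no loss: neither the average dwell-time nor the chatter bound has to change, even for a compact continuum of modes. This conclusion extends semiglobally to sampled implementations of locally Lipschitz dynamic output feedback, provided that modes which are indistinguishable from input-output data generate the same motion. Without this proviso, a planar polynomial plant can be stabilizable by output feedback under arbitrary known switching, while no dwell-time suffices when the switching is hidden.

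**Keywords:** Switched systems, input-to-state stability, average dwell-time, unknown switching signal, output feedback, sampled-data control

## 1. Introduction

A switched system consists of a family of dynamical systems and a signal that selects the active one. A standard way to control such a plant is to design one controller per mode and to certify stability for signals that switch slowly on average (Hespanha and Morse, 1999). Zhang and Tanwani (2019) did this for nonlinear plants under observer-based, event-triggered output feedback, using Lyapunov functions for input-to-state stability (ISS) of cascades. Dwell-time conditions of this type have since been extended (Liu et al., 2022) and given a converse (Della Rossa and Tanwani, 2025). The controller of Zhang and Tanwani is driven by the switching signal of the plant, and their conclusion asks what can be done when the exact signal is unavailable.

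This article treats the case in which the controller receives no direct information about that signal. We call such a controller *blind*, and one that knows the current mode *informed*. We compare the smallest average dwell-times, $\tau_{\rm bl}$ and $\tau_{\rm in}$, that the two kinds can tolerate. These numbers depend on the plant alone, and not on a choice of Lyapunov functions.

Blind controllers have mainly been studied in switching adaptive control, starting from searches through a list of candidates (Fu and Barmish, 1986). For linear plants whose mode varies in time, stabilizing designs appear in Cheng et al. (2005), Vu and Liberzon (2011) and Battistelli (2013), and under data-rate constraints in Berger and Jungers (2020). Battistelli et al. (2012) treat nonlinear plants. These designs come with sufficient conditions on the plant and the switching. Closest in spirit to our question is Blanchini (2000), who showed that gain-scheduled and robust state-feedback stabilizability coincide for a class of continuous-time plants with convex structure and arbitrarily varying parameters. To our knowledge, the relation between the two optimal dwell-times of a nonlinear plant has not been determined.

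Our first result is that, with state feedback and $m\ge2$ locally Lipschitz modes,
$$\tau_{\rm in}\le\tau_{\rm bl}\le(m-1)\,\tau_{\rm in}.$$
The objective is global ISS, and no growth or distinguishability condition is imposed. In particular, hiding the signal does not change the threshold when there are two modes. For every $m$, equality holds on the right for a $C^\infty$ cascade without disturbances and for an analytic cascade with disturbances.

The second part concerns analytic plants without disturbances. With state feedback, blind and informed controllers then stabilize exactly the same average dwell-time classes, for any compact set of modes. The main step is to reconstruct on-line a signal that explains the motion of the plant and obeys the same dwell-time constraint as the true signal. The true mode need not be identifiable. Under a condition on indistinguishable modes, the reconstruction also works from sampled outputs. It then removes the switching signal, semiglobally and at no cost in dwell-time, from locally Lipschitz controllers of the form used by Zhang and Tanwani. An example shows that the condition cannot be dropped.

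Several tools are borrowed. Tracking a simulated copy of the plant by extremal aiming is the control with a guide of Krasovskii and Subbotin (1988). Our lower bound adapts the furthest-in-the-future argument for paging (Sleator and Tarjan, 1985). The probing lemma combines the universal inputs of Sussmann (1979) with the dimension count of Sontag (2002); see Boullé et al. (2026) for recent work on identification of analytic systems. Alternating observation and control phases, for plants without switching, are used by Shim and Teel (2003).

Section 2 defines the controllers and reduces stabilization to a problem on a finite horizon. Section 3 proves the bound with factor $m-1$, and Section 4 treats analytic plants and output feedback. The examples that establish sharpness are in Section 5, and Section 6 concludes.

## 2. Preliminaries

We use the comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$, whose members are taken to be continuous. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the essential supremum norm, $B_r$ for the closed ball of radius $r$ about the origin, and $s_+=\max\{s,0\}$.

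### 2.1. Switched Plants

Consider
$$\dot x=f_\sigma(x,u,d),\qquad y=h_\sigma(x),\tag{1}$$
with state $x\in\mathbb R^n$, control $u\in\mathbb R^{n_u}$ and bounded measurable disturbance $d$. The modes form a compact set $\mathcal P\subset\mathbb R^{n_p}$. The maps $f,h$ are locally Lipschitz in all arguments, including the mode, and $f_p(0,0,0)=0$, $h_p(0)=0$ for $p\in\mathcal P$.

The plant is *analytic* if $f$ and $h$ are real analytic in all arguments on the whole space. For finite $\mathcal P$, by polynomial interpolation in $p$, this only requires each $f_p$ and $h_p$ to be analytic.

For $\tau>0$ and $N_0\ge1$, let $\mathcal S(\tau,N_0)$ be the class of right-continuous, piecewise constant $\sigma:[0,\infty)\to\mathcal P$ whose switching times $0<t_1<t_2<\cdots$ satisfy
$$j-i+1\le N_0+\frac{t_j-t_i}{\tau},\qquad i\le j.\tag{2}$$
Equivalently, each interval $(s,t]$ contains at most $N_0+(t-s)/\tau$ switches. The case $N_0=1$ is a pure dwell-time constraint. Each class is invariant under left shifts, and (2) is inherited by subsequences. Signals given on a bounded interval are extended without further switches.

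### 2.2. Informed and Blind Controllers

**Definition 1.** A *blind controller* takes its first sample at time $0$. At each sampling time $s$ it reads $x(s)$ (state feedback) or $y(s)$ (output feedback). As a function of all data read so far, it chooses the next sampling time $s'>s$ and a bounded measurable input on $[s,s')$. A state-feedback controller may also set a level $R>|x(s)|$, so that the next sample is taken early if $|x|$ reaches $R$. An *informed controller* additionally takes a sample at every switching time and reads $\sigma$ at every sample.

**Definition 2.** A state-feedback controller *stabilizes* (1) on a class $\mathcal S$ if there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$ and a nondecreasing function $\kappa$ such that, for all $x(0)$, $d$ and $\sigma\in\mathcal S$, the sampling times do not accumulate, the solution exists for all $t\ge0$, and
$$|x(t)|\le\beta(|x(0)|,t)+\gamma(\|d\|),\qquad |u(t)|\le\kappa(|x(0)|+\|d\|).\tag{3}$$
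Let $\tau_{\rm in}$ be the infimum of those $\tau$ such that, for every $N_0$, some informed state-feedback controller stabilizes (1) on $\mathcal S(\tau,N_0)$. Define $\tau_{\rm bl}$ in the same way with blind controllers.

Without disturbances, (3) is uniform global asymptotic stability with bounded inputs. In that case continuous-time informed feedback is covered by Definition 1, because the input it will apply until the next switch can be computed in advance. For continuous-time feedback with disturbances, see Remark 1.

**Problem 1.** How large can $\tau_{\rm bl}$ be in terms of $\tau_{\rm in}$, and when can an informed controller be replaced by a blind one without changing the class of switching signals?

### 2.3. Reduction to a Finite Horizon

Fix an informed controller satisfying (3) on some class. For $r>0$ put
$$R(r)=\beta(r,0)+r,\quad D(r)=\min\{r,\gamma^{-1}(r/8)\},\quad T(r)=\min\{t\ge1:\beta(r,t)\le r/8\}.\tag{4}$$
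Then $R,D\in\mathcal K_\infty$, $R(r)\ge2r$, and $T$ is bounded on compact subsets of $(0,\infty)$.

A *guide* is a closed-loop trajectory $\hat x$ of the informed controller with $|\hat x(0)|\le r$, a signal $\hat\sigma$ in its class, and a disturbance with $\|\hat d\|\le D(r)$. Its input is bounded by $\kappa(2r)$, and
$$|\hat x(t)|\le R(r)-7r/8,\qquad |\hat x(T(r))|\le r/4.\tag{5}$$

**Lemma 1.** *Let $\mathcal S$ be any average dwell-time class. Suppose that for each $r>0$ there is a blind state-feedback controller $C_r$ on $[0,T(r)]$, with finitely many fixed sampling times and with input always bounded by $1+\kappa(2r)$. Suppose that $C_r$ keeps $x$ within $r/4$ of a guide whenever $|x(0)|=r$, $\sigma\in\mathcal S$ and $\|d\|\le D(r)$. Then a blind controller stabilizes (1) on $\mathcal S$.*

*Proof.* The controller works in stages. If a stage starts with $|x|=r>0$, run $C_r$, and abort the stage if $|x|$ reaches $R(r)$. If $r=0$, apply $u=0$ for one unit of time, and abort if $|x|$ reaches $1$. During a stage of the second kind, $|x|\le c\|d\|$ for a constant $c\ge1$. This follows from Gronwall's inequality when $\|d\|\le1$, and is trivial otherwise.

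Let $r_j$ be the value of $r$ in stage $j$. Call the stage regular if $r_j>0$ and $\|d\|\le D(r_j)$. By (5), a regular stage is not aborted and gives $r_{j+1}\le r_j/2$. Throughout any other stage,
$$|x|\le b:=\max\{R(D^{-1}(\|d\|)),\,c\|d\|\}.$$
Hence $|x|\le R(b)$ from the first nonregular stage onward.

Before that stage, $|x|\le R(r_j)\le R(2^{-j}r_0)$ in stage $j$. If $r_0\le\bar r$ and $0<\varepsilon\le\bar r$, those initial stages with $r_j\ge\varepsilon$ last at most $(1+\log_2(\bar r/\varepsilon))\sup_{[\varepsilon,\bar r]}T$ in total. This gives a uniform $\mathcal{KL}$ bound on the initial phase, and hence a state estimate of the form (3). The input estimate follows from $r_j\le\max\{r_0,b\}$.

An aborted stage at least doubles $r$, or raises it from $0$ to $1$. Since $(r_j)$ is bounded, infinitely many stages are completed, and each of them lasts at least one unit of time. Thus the sampling times do not accumulate. ∎

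## 3. Stabilization with Finitely Many Modes

In this section $\mathcal P=\{1,\dots,m\}$ with $m\ge2$, and the state is measured.

**Theorem 1.** *Let $N_1=(m-1)(N_0+1)+1$. If an informed controller stabilizes (1) on $\mathcal S(\tau,N_1)$, then a blind controller stabilizes (1) on $\mathcal S((m-1)\tau,N_0)$. Consequently,*
$$\tau_{\rm in}\le\tau_{\rm bl}\le(m-1)\tau_{\rm in}.$$

The blind controller simulates the informed loop and uses the simulated disturbance to pull the guide toward the plant. When the distance between the two grows too quickly, it tries the next mode in cyclic order.

*Proof.* An informed controller can ignore its additional data, so $\tau_{\rm in}\le\tau_{\rm bl}$. For the main assertion we construct the controllers $C_r$ of Lemma 1. Fix $r$ and omit it from $R,D,T$. On $\mathcal P\times B_R\times B_{\kappa(2r)}\times B_D$, let $M$ bound $|f|$ and let $L$ be a Lipschitz constant in $x$. Take $\Delta\le\tau$ with $T/\Delta$ an integer, and call $[i\Delta,(i+1)\Delta)$ frame $i$.

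*Step 1: The controller.* Start the guide at $\hat x(0)=x(0)$. Write $\hat x_i=\hat x(i\Delta)$ and $e_i=x(i\Delta)-\hat x_i$. On frame $i$, the signal $\hat\sigma$ has a constant value $q_i$, with $q_0=1$. The plant receives the input $u$ that the informed controller applies to the guide. The disturbance of the guide is
$$\hat d(t)\in\operatorname*{arg\,max}_{|d'|\le D}\ \langle e_i,f_{q_i}(\hat x_i,u(t),d')\rangle.\tag{6}$$
Choosing the lexicographically least maximizer makes $\hat d$ measurable.

This definition is not circular. Between two of its own samples, the informed controller applies an input fixed in advance, which determines $\hat d$ and then $\hat x$. Those samples cannot accumulate, because the result is an admissible closed-loop trajectory. The whole frame can therefore be simulated at time $i\Delta$.

At the end of the frame, test whether
$$|e_{i+1}|^2\le(1+2L\Delta)|e_i|^2+C\Delta^2,\qquad C=8LMR+4M^2.\tag{7}$$
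Put $F_i=0$ if (7) holds and $F_i=1$ otherwise, and set $q_{i+1}=q_i+F_i$ modulo $m$. As a safeguard, omit any change that would take $\hat\sigma$ out of $\mathcal S(\tau,N_1)$. Thus $\hat x$ is a guide whatever data are read, and $|u|\le\kappa(2r)$.

Now let $\sigma\in\mathcal S((m-1)\tau,N_0)$ and $\|d\|\le D$. We work up to the first time, if any, at which $|x|=R$.

*Step 2: A correct guess passes the test.* Suppose that $\sigma=q_i$ throughout frame $i$. By (6), almost everywhere on that frame,
$$\langle e_i,\dot x-\dot{\hat x}\rangle\le L|e_i|\big(|x-\hat x_i|+|\hat x-\hat x_i|\big)\le L|e_i|(|e_i|+2M\Delta).$$
Since $|e_{i+1}-e_i|\le2M\Delta$ and $|e_i|\le2R$, expanding $|e_{i+1}|^2$ gives (7).

*Step 3: Counting the changes.* Let $\Phi_i\in\{0,\dots,m-1\}$ be the residue of $\sigma(i\Delta)-q_i$ modulo $m$. Let $n_i$ be the number of switches of $\sigma$ in $(i\Delta,(i+1)\Delta]$. For the update without the safeguard, we claim that
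$$F_i+\Phi_{i+1}-\Phi_i\le(m-1)n_i.\tag{8}$$
If $n_i=0$, the left side is zero: by Step 2, a failure requires $\Phi_i\ge1$, and it then lowers $\Phi_i$ by one.

If $n_i\ge1$, the left side is at most $m$, with equality only when $F_i=1$, $\Phi_i=0$ and $\Phi_{i+1}=m-1$. In that case $\sigma((i+1)\Delta)=q_i=\sigma(i\Delta)$, so $n_i\ge2$. Since $m\le2(m-1)$, the claim follows.

Summing (8) gives
$$\sum_{i=a}^bF_i\le(m-1)\left(1+N_0+\frac{(b-a+1)\Delta}{(m-1)\tau}\right)\le N_1+\frac{(b-a)\Delta}{\tau}.$$
This is (2) for $\hat\sigma$, with chatter bound $N_1$. Hence the safeguard is never invoked, and at most $N=N_1+T/\tau$ tests fail.

*Step 4: The tracking error.* In every frame, $|e_{i+1}|^2\le|e_i|^2+8MR\Delta$. Using this bound for failed frames and (7) for the others, we obtain
$$|x(t)-\hat x(t)|\le e^{LT}\sqrt{(CT+8MRN)\Delta}+2M\Delta.$$
Choose $\Delta$ so that the right side is at most $r/4$. By (5), $|x|$ cannot reach $R$, so the estimate holds on $[0,T]$. Lemma 1 completes the proof. ∎

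*Remark 1.* The theorem also holds when the informed controller is a continuous-time, locally Lipschitz feedback $u=k_\sigma(x)$. Simulate that closed loop as the guide, apply the constant input $u=k_{q_i}(\hat x_i)$ to the plant on frame $i$, and use this value in (6). The velocity of the guide differs from $f_{q_i}(\hat x_i,u,\hat d)$ by $O(\Delta)$, so only the constant $C$ changes. Thus any average dwell-time bound that certifies ISS of such a loop for all chatter bounds, multiplied by $m-1$, is valid for blind controllers with a zero-order hold.

## 4. Analytic Plants and Output Feedback with Sampling

Throughout this section the plant is analytic and has no disturbance, and $\mathcal P$ is any compact set.

### 4.1. Problem Setup

Regard $a=(p,x)$ as a state, with output $h(a)=h_p(x)$ and vector fields $X_u(a)=(0,f_p(x,u))$. Write $a\sim b$ if $a$ and $b$ produce the same output under every piecewise constant input, for as long as both solutions exist. We use two conditions, in which $p,q\in\mathcal P$.

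**(A1)** If $(p,x)\sim(q,x')$, then $f_p(x,\cdot)=f_q(x,\cdot)$ and $h_p(x)=h_q(x)$.

**(A2)** If $(p,x)\sim(q,x')$, then $x=x'$.

Condition (A1) requires neither an observable state nor an identifiable mode. For example, it holds for linear modes with pairwise distinct transfer functions, since $(p,x)\sim(q,x')$ then forces $p=q$. Condition (A2) holds whenever $y=x$.

We recall the classical description of $\sim$ by Lie derivatives. Enumerate as $\lambda_1,\lambda_2,\dots$ the functions $X_{u_1}\cdots X_{u_l}h$, where $l\ge0$ and the $u_i$ are rational points of $B_1$. Define the continuous pseudometric
$$\rho(a,b)=\sum_{j\ge1}2^{-j}\min\{1,|\lambda_j(a)-\lambda_j(b)|\}.$$
For a word $\mathbf u=(u_1,\dots,u_l)$ and small $t\in\mathbb R^l$, let $H_{\mathbf u}(a,t)$ be the output obtained from $a$ after following $X_{u_1},\dots,X_{u_l}$ for the times $t_1,\dots,t_l$. Then
$$\partial_{t_1}\cdots\partial_{t_l}H_{\mathbf u}(a,0)=X_{u_1}\cdots X_{u_l}h(a).\tag{9}$$
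Hence $a\sim b$ implies $\rho(a,b)=0$.

Conversely, let $\rho(a,b)=0$. By analyticity in the $u_i$, all the Lie derivatives agree at $a$ and $b$, for arbitrary input values. Under a constant input, $\lambda_j(a(t))-\lambda_j(b(t))$ is then an analytic function of time with zero Taylor series, so $\rho$ remains zero. Thus $a\sim b$ if and only if $\rho(a,b)=0$. The relation $\sim$ is therefore closed, and it persists under a common piecewise constant input.

In particular, (A2) implies (A1), because it forces two equivalent solutions to have the same state at all times.

### 4.2. Sampling Algorithm

Fix $T>0$ and closed balls $K\subset\mathbb R^n$ and $U\subset\mathbb R^{n_u}$ with $U\supset B_1$. Put $Z=\mathcal P\times K$. For $a=(p,x)\in Z$ and $q\in\mathcal P$, define
$$E(a,q)=\min_{x'\in K}\rho(a,(q,x')),\qquad \mu(a,q)=\max_{u\in U}|f_p(x,u)-f_q(x,u)|+|h_p(x)-h_q(x)|.$$
The function $E$ measures how well an experiment can rule out mode $q$, and $\mu$ is the model error caused by assuming $q$. Both are continuous, and $|E(a,q)-E(b,q)|\le\rho(a,b)$.

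**Lemma 2.** *Assume (A1). There is a nondecreasing function $\omega$, with $\omega(s)\ge s$ and $\omega(s)\to0$ as $s\to0$, such that*
$$E(a(t),q)+\mu(a(t),q)\le\omega\big(E(a(0),q)\big)\tag{10}$$
*for every $q\in\mathcal P$, $t\le T$ and every solution $a:[0,t]\to Z$ with constant mode and measurable input in $U$.*

*Proof.* Suppose first that $(p,x_0)\sim(q,x')$. For any word and small nonnegative durations, equivalence persists. By (A1), the solution of mode $p$ from $x_0$ is then also a solution of mode $q$, with the same output. By (9), $(p,x_0)\sim(q,x_0)$.

Now take any solution $x(\cdot)$ of mode $p$ from $x_0$, with piecewise constant input. As long as the corresponding solution of mode $q$ from $x_0$ exists, the two remain equivalent. By (A1) and uniqueness they coincide, so the second exists as long as the first. Therefore
$$(p,x(t))\sim(q,x(t))\tag{11}$$
along the whole solution. Approximation in $L^1$ extends (11) to bounded measurable inputs.

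The left side of (10) is bounded. It thus suffices to rule out sequences $q_j$, $t_j$ and $a_j=(p_j,x_j)$ for which $E(a_j(0),q_j)\to0$ while the left side stays bounded away from zero. Pass to a subsequence with $(p_j,q_j,x_j(0),x_j(t_j))\to(p,q,x_0,x_*)$. Then $(p,x_0)\sim(q,x')$ for some $x'\in K$.

Apply the input of $a_j$ to mode $p$ from $x_0$. By Gronwall's inequality, for large $j$ this solution exists on $[0,t_j]$, and its endpoint tends to $x_*$. By (11) and closedness, $(p,x_*)\sim(q,x_*)$. Hence both $E$ and $\mu$ vanish at $((p,x_*),q)$, a contradiction. ∎

The next lemma provides an arbitrarily short experiment that locates $a$ to any prescribed accuracy in $\rho$.

**Lemma 3.** *Let $\delta,\theta_0>0$. There are a piecewise constant input with $|u|\le1$ and duration at most $\theta_0$, finitely many sampling times, and $\nu>0$ with the following property. The solution from each $a\in Z$ exists during the experiment, and the vector $Y(a)$ of output samples satisfies*
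$$\max_j|Y_j(a)-Y_j(b)|\le2\nu\ \Longrightarrow\ \rho(a,b)<\delta,\qquad a,b\in Z.$$

*Proof.* The set $\Gamma=\{(a,b)\in Z^2:\rho(a,b)\ge\delta\}$ is compact, and we may assume it is nonempty. Finitely many of the $\lambda_j$ separate all its pairs. Take a nonempty word $\mathbf u$, of length $l$ and with letters in $B_1$, that contains their words as blocks. By (9), with the remaining durations set to zero, each of these $\lambda_j$ is a partial derivative of $H_{\mathbf u}$ at $t=0$.

Consequently there are an open neighborhood $O$ of $\Gamma$ in $\mathbb R^{2(n_p+n)}$ and an open cube $Q_0\subset\mathbb R^l$ about zero such that
$$G(c,t)=H_{\mathbf u}(a,t)-H_{\mathbf u}(b,t),\qquad c=(a,b),$$
is analytic on $O\times Q_0$, and $G(c,\cdot)\not\equiv0$ for every $c\in O$.

Play the word $J=2(n_p+n)+1$ times in succession, with duration vectors $t^1,\dots,t^J\in Q=(0,\theta_1)^l\subset Q_0$. Sample the output after each round. For small $\theta_1$, the total duration is at most $\theta_0$, solutions from $Z$ exist, and pairs starting in some open neighborhood $O'$ of $\Gamma$ remain in $O$. The difference of the $j$th samples is then an analytic function $G_j(c,t^1,\dots,t^j)$. Whatever its other arguments, it is not identically zero in $t^j$.

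Let $\Sigma\subset O'\times Q^J$ be the common zero set of $G_1,\dots,G_J$. At each point of $\Sigma$, the function $G_j$ vanishes to finite order in $t^j$. So some partial derivative $g_j$ in $t^j$, possibly of order zero, of a component of $G_j$ satisfies
$$g_j=0,\qquad\nabla_{t^j}g_j\ne0,\qquad j=1,\dots,J.\tag{12}$$
Since $g_j$ does not depend on $t^{j+1},\dots,t^J$, the full gradients of $g_1,\dots,g_J$ are linearly independent wherever (12) holds. Thus (12) defines a submanifold of dimension $2(n_p+n)+lJ-J=lJ-1$.

There are countably many choices of $(g_1,\dots,g_J)$, so the projection of $\Sigma$ to $Q^J$ has measure zero. Choose the durations outside this projection. Then $Y(a)\ne Y(b)$ on $\Gamma$, and compactness gives $\nu$. ∎

Repeating this experiment does not by itself give a usable switching signal. A switch can corrupt an experiment, and successive estimates can wander among equivalent modes. The following algorithm deals with both difficulties.

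**Proposition 1.** *Assume (A1), and fix $\tau,N_0,T,K,U$ and $\varepsilon>0$. There are $0<\theta<\Delta\le\varepsilon$ with $T/\Delta$ an integer, a tolerance $\nu>0$, and an algorithm with these properties.*

1. *It applies a fixed piecewise constant input with $|u|\le1$ on each probing interval $[i\Delta,i\Delta+\theta)\subset[0,T]$, and reads $y$ at finitely many fixed times.*
2. *Whatever it reads, it produces $\hat\sigma\in\mathcal S(\tau,N_0)$. At time $i\Delta+\theta$, this signal is determined on $[0,(i+1)\Delta+\theta)$.*
3. *Let $\sigma\in\mathcal S(\tau,N_0)$, let the remaining input take values in $U$, and let the measurement errors be at most $\nu$. Put $a(t)=(\sigma(t),x(t))$. If $T'\le T$ and $x([0,T'])\subset K$, then*
$$\mu(a(t),\hat\sigma(t))\le\varepsilon$$
*for all $t\in[0,T']$ outside an exceptional set of measure at most $\varepsilon$, which contains the probing intervals.*
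4. *If in addition (A2) holds and $T'\ge\theta$, it returns at time $\theta$ a point within $\varepsilon$ of $x(0)$.*

*Proof.* There are at most $N=\lfloor N_0+T/\tau\rfloor$ switches in $(0,T]$. Let $M$ bound $|f|$ on $Z\times U$. With $\Omega(s)=\omega(s)+17\delta$, choose $\delta>0$ so small that the $(N+1)$-fold iterate satisfies $\Omega^{N+1}(4\delta)\le\varepsilon$. Then choose $\Delta<1$ such that $T/\Delta$ is an integer, $(T+4N+2)\Delta\le\varepsilon$, and
$$\rho((p,x),(p,x'))\le\delta\quad\text{for }p\in\mathcal P,\ x,x'\in K,\ |x-x'|\le2M\Delta.\tag{13}$$
Each probing interval consists of $(N+1)^2$ consecutive copies of the experiment of Lemma 3, taken so short that their total duration is $\theta\le\Delta^2$. The estimates below are made under the hypotheses of item 3, for probing intervals completed by time $T'$.

*Step 1: Estimates that survive switching.* Each experiment returns a candidate in $Z$ whose predicted samples are closest to the measured ones, in the norm of Lemma 3. Call an experiment on $[s,s']$ clean if $(s,s']$ contains no switch. The candidate of a clean experiment is within $\delta$ of $a(s)$ in $\rho$.

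Divide the experiments of probing interval $i$ into $N+1$ groups of $N+1$ consecutive ones. Some group contains no switch, and by (13) its candidates are pairwise within $3\delta$. Select the first group whose candidates are pairwise within $3\delta$, and let $\hat a_i$ be its first candidate. If the data admit no such group, choose $\hat a_i\in Z$ arbitrarily. Let $\hat p_i$ be the mode component of $\hat a_i$.

Every group contains a clean experiment. Hence there is a time $s_i\in[i\Delta,i\Delta+\theta)$ such that
$$\rho(\hat a_i,a(s_i))\le4\delta.\tag{14}$$

*Step 2: No false alarms.* For $i\ge1$, raise an alarm at time $i\Delta+\theta$ if $\rho(\hat a_i,\hat a_{i-1})>9\delta$. Call $(s_{i-1},s_i]$ quiet if it contains no switch. By (13) and (14), a quiet interval produces no alarm. Also,
$$\text{no alarm at index }i\ \Longrightarrow\ \rho(a(s_i),a(s_{i-1}))\le17\delta.\tag{15}$$
Let the $j$th alarm have index $i_j$ and time $\alpha_j$. Choose a true switching time $t'_j\in(s_{i_j-1},s_{i_j}]$. These times are strictly increasing, and $\alpha_j\le t'_j+2\Delta$.

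*Step 3: Enforcing the same chatter bound.* Set $\hat t_1=\alpha_1$ and
$$\hat t_j=\max\Big\{\alpha_j,\ \max_{l<j}\big[\hat t_l+\tau(j-l+1-N_0)_+\big]\Big\}.$$
Let $\hat\sigma=\hat p_0$ before $\hat t_1$, and $\hat\sigma=\hat p_{i_j}$ on $[\hat t_j,\hat t_{j+1})$. The last value is kept if there is no further alarm. The sequence $(\hat t_j)$ is nondecreasing and satisfies (2), which proves item 2.

The true times satisfy $t'_j-t'_l\ge\tau(j-l+1-N_0)_+$ for $l<j$. Induction on $j$ therefore gives
$$\hat t_j\le t'_j+2\Delta.\tag{16}$$

*Step 4: Accuracy.* Let $t$ lie in a quiet interval $(s_i,s_{i+1}]$. Let $i_*\le i$ be the last alarm index, or $0$ if there is none, and put $q=\hat p_{i_*}$. By (14), $E(a(s_{i_*}),q)\le4\delta$.

Between $s_{i_*}$ and $t$ there are at most $N$ intervals that are not quiet. None of them raises an alarm, so by (15) each increases $E(\cdot,q)$ by at most $17\delta$. They separate at most $N+1$ runs of quiet intervals, and Lemma 2 applies to each run as a whole. Consequently,
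$$\mu(a(t),q)\le\Omega^{N+1}(4\delta)\le\varepsilon.$$
By (16), $\hat\sigma(t)=q$ unless $t\in[t'_j,t'_j+2\Delta]$ for some $j$.

The exceptional set thus consists of these delays, the intervals that are not quiet, the probing intervals, and the last $2\Delta$ units of time before $T'$. Its measure is at most $(2N+2N+T+2)\Delta\le\varepsilon$.

Finally, assume (A2). By compactness, $\delta$ can also be chosen so that points of $Z$ within $4\delta$ in $\rho$ have state components within $\varepsilon/2$. Require $M\Delta\le\varepsilon/2$ as well. By (14), the state component of $\hat a_0$ proves item 4. ∎

### 4.3. Stability Analysis

**Theorem 2.** *Let the plant be analytic and without disturbances, with $\mathcal P$ compact. For every $\tau>0$ and $N_0\ge1$, a blind state-feedback controller stabilizes it on $\mathcal S(\tau,N_0)$ if and only if an informed one does. In particular, $\tau_{\rm bl}=\tau_{\rm in}$.*

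*Proof.* Suppose that an informed controller is given. Fix $r$, take $R,T$ from (4), and apply Proposition 1 with $y=x$, $K=B_R$ and $U=B_{1+\kappa(2r)}$. Let $M$ and $L$ be a bound and a Lipschitz constant for $f$ on $Z\times U$. Choose $\varepsilon$ with $(1+T+2M)\varepsilon e^{LT}\le r/4$. In particular, $x$ stays in $K$ during the first probing interval.

Simulate the guide from $\hat x(0)=x(0)$ with the signal $\hat\sigma$, and apply its input to the plant outside the probing intervals. This is causal by item 2. While $x\in K$, item 3 gives
$$|x(t)-\hat x(t)|\le|x(0)-\hat x(0)|+(T+2M)\varepsilon+L\int_0^t|x-\hat x|\,ds.\tag{17}$$
Hence $|x-\hat x|\le r/4$. By (5), $x$ cannot reach the boundary of $K$, and Lemma 1 applies. The converse is immediate. ∎

We turn to output feedback. Consider an informed controller
$$\dot z=g_\sigma(z,y),\qquad u=k_\sigma(z,y),\tag{18}$$
where $g,k$ are locally Lipschitz in all arguments and vanish at $(z,y)=0$. The nominal observer-based controller of Zhang and Tanwani (2019) has this form when its data have these properties.

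**Theorem 3.** *Let the plant be analytic and without disturbances, with $\mathcal P$ compact, and let $\mathcal S=\mathcal S(\tau,N_0)$.*

*(a) Assume (A1), and suppose that the closed loop (1), (18) satisfies $|(x,z)(t)|\le\beta(|(x,z)(0)|,t)$ for some $\beta\in\mathcal{KL}$ and all $\sigma\in\mathcal S$. For every $r_0>0$ there are a blind output-feedback controller and $\beta'\in\mathcal{KL}$ such that*
$$|x(t)|\le\beta'(|x(0)|,t)\qquad\text{for all }|x(0)|\le r_0,\ \sigma\in\mathcal S,\ t\ge0.$$

*(b) Assume (A2), and suppose only that an informed state-feedback controller stabilizes the plant on $\mathcal S$. There is $\beta'\in\mathcal{KL}$ such that, for every $r_0>0$, a blind output-feedback controller achieves*
$$|x(t)|\le\beta'(r_0,t)\qquad\text{for all }|x(0)|\le r_0,\ \sigma\in\mathcal S,\ t\ge0.$$

*In both cases the sampling times do not accumulate.*

*Remark 2.* Part (a) gives semiglobal asymptotic stability. Part (b) is a separation principle in which neither the state nor the mode is measured. Its estimate involves the known bound $r_0$ in place of $|x(0)|$, because probing may move a plant that starts at rest.

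*Proof of Theorem 3.* (a) Define $R(r)$ and $T(r)$ from $\beta$ as in (4). Let $\mathcal F_p$ be the closed-loop vector field of (1), (18). By Gronwall's inequality, for each $r$ there is $\eta>0$ with the following property. If $T'\le T(r)$ and an absolutely continuous curve $\chi:[0,T']\to B_{R(r)}$ satisfies
$$|\chi(0)|\le r,\qquad\int_0^{T'}|\dot\chi-\mathcal F_{\sigma'}(\chi)|\,dt\le\eta\quad\text{for some }\sigma'\in\mathcal S,\tag{19}$$
then $|\chi(t)|\le\beta(r,t)+r/4$. Such a curve never reaches the boundary of $B_{R(r)}$, and it ends in $B_{r/2}$ if $T'=T(r)$.

We use two routines, both starting from $|x|\le r$. The constants in $O(\varepsilon)$ below may depend on $r$, but not on $\varepsilon$, $\sigma$ or $x(0)$.

*Active run.* Apply Proposition 1 with $T=T(r)$, $K=B_{R(r)}$, and a ball $U\supset B_1$ containing all $k_p(z,y)$ with $p\in\mathcal P$, $|z|\le R(r)$ and $y\in h(Z)$. Let $y_d(t)=y(i\Delta)$ on $[i\Delta,(i+1)\Delta)$. Reset $z$ to zero, integrate $\dot z=g_{\hat\sigma}(z,y_d)$, and apply $u=k_{\hat\sigma}(z,y_d)$ outside the probing intervals. The integration over $[0,\theta]$ is carried out at time $\theta$.

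Consider $\chi=(x,z)$ while it remains in $B_{R(r)}$. Remove the exceptional set and the intervals $[i\Delta,(i+1)\Delta)$ that contain a switch, which together have measure $O(\varepsilon)$. At the remaining times,
$$|f_\sigma(x,u)-f_{\hat\sigma}(x,u)|\le\varepsilon,\qquad|y_d-h_{\hat\sigma}(x)|=O(\varepsilon).$$
Thus $\dot\chi-\mathcal F_{\hat\sigma}(\chi)$ is $O(\varepsilon)$ at these times and bounded elsewhere. For small $\varepsilon$, (19) holds with $\sigma'=\hat\sigma$. The run keeps $|x|\le R(r)$ and ends with $|x|\le r/2$.

*Waiting.* Apply $u=0$ and sample $y$ with a period of at most $\varepsilon$. Stop at the first sample with $|y|>\varepsilon$, or at time $T(r)$. Consider $\chi=(x,0)$ while it remains in $B_{R(r)}$. Then $|\dot\chi-\mathcal F_\sigma(\chi)|=O(|y|)$. Also $|y|=O(\varepsilon)$, except on the boundedly many sampling intervals that contain a switch. For small $\varepsilon$, (19) holds with $\sigma'=\sigma$. Hence $|x|\le R(r)$, and $|x|\le r/2$ at the end if the wait lasts until $T(r)$.

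A stage with bound $r$ begins by waiting. If the wait stops early, it continues with active runs for the bounds $R(r),R(r)/2,\dots$, until the bound is at most $r/2$. The stage lasts at least one unit of time and at most a time that depends only on $r$. It uses finitely many samples, keeps $|x|\le R(R(r))$, and ends with $|x|\le r/2$.

Running stages with $r=2^{-j}r_0$, $j=0,1,\dots$, gives uniform boundedness and uniform convergence. For stability, let $\bar\varepsilon>0$ and choose $j$ with $R(R(2^{-j}r_0))\le\bar\varepsilon$. If $|x(0)|$ is small enough, Gronwall's inequality shows, uniformly in $\sigma$, that none of the first $j$ waits stops early and that $|x|\le\bar\varepsilon$ during them. The same bound holds afterward by the choice of $j$. These three uniform properties give $\beta'$.

(b) Given a bound $|x(0)|\le r$, repeat the construction in the proof of Theorem 2, now applying Proposition 1 to the actual output. Start the guide at the projection onto $B_r$ of the estimate from item 4. Then $|x(0)-\hat x(0)|\le\varepsilon$, and (17) again gives $|x-\hat x|\le r/4$. This run keeps $|x|\le R(r)$ and halves the bound in time $T(r)$. Successive runs with $r=2^{-j}r_0$ give the estimate, as in the proof of Lemma 1. ∎

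## 5. Examples and Lower Bounds

### 5.1. The Factor $m-1$ Is Attained

The next result shows that Theorem 1 is sharp. For $m\ge3$, it also shows that Theorem 2 fails if either analyticity or the absence of disturbances is dropped.

**Theorem 4.** *For every $m\ge2$ there are a $C^\infty$ plant without disturbances and an analytic plant with disturbances, each with $m$ modes and dimension $\lceil\log_2m\rceil+1$, for which*
$$\tau_{\rm in}=1,\qquad\tau_{\rm bl}=m-1.$$
*No blind controller stabilizes either plant on $\mathcal S(m-1,1)$.*

*Proof.* Let $\ell=\lceil\log_2m\rceil$ and choose distinct sign vectors $s^1,\dots,s^m\in\{-1,1\}^\ell$. Consider the cascade with state $x=(\xi,w)\in\mathbb R^\ell\times\mathbb R$,
$$\dot\xi_i=\sin u_i,\qquad\dot w=-w\Big[\phi(1-w^2,d_0)+\prod_{i=1}^\ell\phi\big(s^\sigma_i\xi_i-\tfrac12,d_i\big)\Big].\tag{20}$$
For the smooth plant, let $\phi(v,d)=e^{-1/v}$ when $v>0$ and $\phi(v,d)=0$ otherwise. For the analytic plant, let $\phi(v,d)=(\tanh v+d^2)^2$. In both cases $\phi\ge0$, and:

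- if $v\ge v_0>0$, then $\phi(v,d)\ge\phi(v_0,0)>0$ for every $d$;
- if $v\le0$, then $\phi(v,d^*(v))=0$, where $d^*(v)=\sqrt{(-\tanh v)_+}\le1$.

Call $\mathcal G_p=\{\xi:s_i^p\xi_i\ge\frac12\text{ for all }i\}$ the gate of mode $p$. Passing from one gate to another takes at least one unit of time.

*Informed control.* Let $\tau>1$ and $\frac12<c<\frac\tau2$. The controller can move each coordinate of $\xi$ at unit speed toward a target and hold it there. It first steers $\xi$ to zero. If $|w(0)|>\frac12$, it then uses the target $c\,s^{\sigma(t)}$ for a time $T$, after which it returns $\xi$ to zero.

During the period of length $T$, the state $\xi$ lies in $[-c,c]^\ell$, and any point of this cube can be reached within time $2c$. The total time spent at the target is therefore at least
$$T-2c(1+N_0+T/\tau),$$
which tends to infinity with $T$. The quantity $|w|$ never increases, and at the target it decays exponentially with rate at least $\phi(c-\frac12,0)^\ell$. Choose $T$, as a nondecreasing function of $|w(0)|$, so that $|w|\le\frac12$ at the end of the period.

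Once $|w|\le\frac12$, it decays with rate at least $\phi(\frac34,0)$. Thus convergence is uniform on bounded sets of initial states, and uniform in $d$ and $\sigma\in\mathcal S(\tau,N_0)$. Also $|x(t)|\le(1+2c\sqrt\ell)|x(0)|$. This proves $\tau_{\rm in}\le1$.

*Blind control.* Suppose that a blind controller satisfies Definition 2 on $\mathcal S(m-1,1)$. Choose $w_0>\max\{1,\gamma(\sqrt{\ell+1})\}$. Run the controller from $(0,w_0)$ on the auxiliary system $\dot\xi_i=\sin u_i$, $\dot w=0$. This defines $\xi$ on $[0,t^*)$, where $t^*\le\infty$ is the limit of the sampling times.

Starting from $t_0=0$, define $\sigma$ as follows. At time $t_j$, select a mode $p_j$ whose gate is the last to be visited by $\xi$ from $t_j$ onward. Let $t_{j+1}$ be the time of the first such visit to that gate, and set $\sigma=p_j$ on $[t_j,t_{j+1})$. If some gate is never visited again, select its mode forever.

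The first visits to the $m$ gates are at least one unit of time apart. Hence $t_{j+1}-t_j\ge m-1$, and $\sigma\in\mathcal S(m-1,1)$. Moreover, $\xi(t)\notin\mathcal G_{\sigma(t)}$ on $[0,t^*)$.

In each occurrence $\phi(v,d_i)$ in (20), take $d_i=d^*(v)$ along the auxiliary trajectory, and put $d=0$ from $t^*$ onward. Then $\|d\|\le\sqrt{\ell+1}$, and the bracket in (20) vanishes on $[0,t^*)$. By uniqueness, the auxiliary trajectory is the closed-loop trajectory of (20) for this $\sigma$ and $d$. Definition 2 forces $t^*=\infty$, and $w\equiv w_0$ then contradicts (3).

With Theorem 1, we obtain $m-1\le\tau_{\rm bl}\le(m-1)\tau_{\rm in}\le m-1$. ∎

### 5.2. Output Feedback without (A1)

Consider the planar plant with two inputs and four modes $(i,j)\in\{1,2\}^2$,
$$\dot x_i=x_i+u_1+u_2,\qquad\dot x_{3-i}=-x_{3-i}+u_j^2,\qquad y=x_i.\tag{21}$$
The informed output feedback $u_j=0$, $u_{3-j}=-2y$ gives $\dot x=-x$ in every mode, so it stabilizes under arbitrary switching. Condition (A1) fails, because modes $(i,1)$ and $(i,2)$ are indistinguishable but move the state differently.

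**Proposition 2.** *For every $\tau>0$ there is an initial state of (21) from which no blind output-feedback controller produces a bounded solution on $[0,\infty)$ for all $\sigma\in\mathcal S(\tau,1)$.*

*Proof.* We may assume $\tau\ge2$. Suppose that at time $t$ we have $\max\{|x_1|,|x_2|\}=|x_i|=A\ge16\tau(2e^\tau+1)$. Use a mode $(i,j)$ on $[t,t+\tau)$. On this interval the output, and therefore the input, does not depend on $j$.

If $\int_t^{t+\tau}(|u_1|+|u_2|)\,ds\le A/2$, then $|x_i(t+\tau)|\ge e^\tau A/2\ge2A$. Otherwise, choose $j$ with $\int_t^{t+\tau}|u_j|\,ds\ge A/4$. By the Cauchy–Schwarz inequality,
$$x_{3-i}(t+\tau)\ge e^{-\tau}\Big(\frac{A^2}{16\tau}-A\Big)\ge2A.$$
Repeating this choice on successive intervals of length $\tau$ makes the solution unbounded, unless it ceases to exist. ∎

## 6. Conclusion

Under state feedback, hiding the switching signal of a plant with $m$ modes multiplies the stabilizing average dwell-time by at most $m-1$, and this factor is optimal. For analytic plants without disturbances the factor is one. For such plants, a locally Lipschitz dynamic output feedback can also be made blind, semiglobally and on the same class of signals, when (A1) holds. Without (A1), no finite dwell-time need suffice.

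These results concern what is achievable. The sampling periods and measurement tolerances in our constructions depend on the size of the state and may shrink as it converges, so we do not obtain a uniform lower bound on the inter-sampling times. The cost of a hidden signal under a prescribed sampling rate or noise level is not determined here, and neither is the cost for randomized controllers.
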